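# ANOVA-Type Rank Tests for Continuous Data in Factorial Designs: The Worst-Case Level and a Parity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-based ANOVA-type test for hypotheses about unweighted relative effects is known to be asymptotically valid at each fixed non-degenerate distribution. We determine when it is valid uniformly over all continuous distributions, for a fixed number $d$ of cells and comparable sample sizes. The answer depends on one combinatorial index of the hypothesis. According to its value, the worst-case null tail of the statistic decays exponentially, decays polynomially with an explicit exponent, or does not decay at all. The last case occurs exactly when some permutation of $(1,\dots,d)$ satisfies the hypothesis. The size then tends to one, and for almost every choice of variances it does so already in the normal model. This affects every interaction. For the main effect $A$ in an $a\times b$ layout with $a,b\ge2$, the test with estimated eigenvalues has asymptotic size $\alpha$ if $a$ is even and $b$ is odd, and asymptotic size one otherwise. We also prove a lower bound for arbitrary tests and give a correction that attains it up to an arbitrarily slowly growing factor.

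## 1 Introduction

Rank procedures are attractive for factorial experiments because they require neither normal errors nor a metric scale. For $d$ independent samples with distribution functions $F_1,\dots,F_d$, Brunner, Konietschke, Pauly and Puri (2017), cited below as BKPP, describe treatment effects by
$$p_i=\int G\,dF_i,\qquad G=\frac1d\sum_{j=1}^dF_j .$$
They test linear hypotheses $H_0^p:Tp=0$ with an ANOVA-type statistic $Q_N$, thereby extending the two-sample test of Brunner and Munzel (2000) to general designs.

Their Theorem 4.2 gives the asymptotic level $\alpha$ when the critical value is computed from estimated eigenvalues. The distributions are held fixed, and the asymptotic variance of $T\hat p$ is assumed not to vanish. Recent extensions make assumptions of the same kind; see, e.g., Assumption 3 of Dobler et al. (2026). Such results leave open whether any sample size is large enough for all distributions in the hypothesis simultaneously.

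To see what can happen, consider a $2\times2$ layout with $n$ observations per cell and the distributions in Table 1.

**Table 1.** Masses assigned to seven consecutive intervals. Within each interval the distribution is uniform.

| Cell | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $4p_{ij}$ |
|---|---|---|---|---|---|---|---|---|
| 11 | $1-\delta$ | | $\delta$ | | | | | $1/2+\delta^2$ |
| 12 | | $\delta$ | | $1-\delta$ | | | | $3/2-\delta^2$ |
| 21 | | | | | $1-\delta^2$ | | $\delta^2$ | $5/2+\delta^2$ |
| 22 | | | | | | $1$ | | $7/2-\delta^2$ |

There is no interaction, and the variance assumption of BKPP holds. Let $k_1$ and $k_2$ count the observations in intervals 3 and 2. If interval 7 stays empty, the statistic for the interaction satisfies
$$\frac1{Q_N}=\frac{n-k_1}{(n-1)k_1}+\frac{n-k_2}{(n-1)k_2}.$$
For $n\ge100$, the 5% test recommended by BKPP then rejects whenever $8\le k_1,k_2<n$. Evaluating the binomial probabilities shows that its type-I error is at least $0.23$ for $(n,\delta)=(100,\,0.1)$ and at least $0.77$ for $(n,\delta)=(1000,\,0.015)$.

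In the one-way layout with continuous distributions, no such breakdown is possible. Our aim is to decide the question for every contrast matrix. We attach to $T$ an index $\kappa\in\{0,2,3,\dots\}\cup\{\infty\}$, defined by finitely many systems of equations. For finite $\kappa$, the largest probability of $Q_N>x$ over continuous null distributions is asymptotically $x^{-\kappa/2+o(1)}$. For $\kappa=\infty$, the theorem of BKPP holds uniformly. The case $\kappa=0$ occurs exactly when a permutation of $(1,\dots,d)$ satisfies the hypothesis.

Several lines of earlier work are related.

- The gap between pointwise and uniform validity is classical for means; see Bahadur and Savage (1956), Lehmann and Loh (1990) and Romano (2004). We borrow the idea of hiding a small mass where it is unlikely to be observed.
- Wald intervals for a single Mann–Whitney effect are known to behave poorly near 0 and 1 (Newcombe, 2006).
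- Limits of Wald statistics at fixed singular points were studied by Dufour et al. (2013) and Drton and Xiao (2016). For a quadratic singularity, Proposition 3.6 of the latter bounds the limit by a multiple of a $\chi^2$ variable. The polynomial tails found here come from distributions that approach a singular point.
- Inference for $U$-statistics near degeneracy is developed in other models by Sturma et al. (2022) and LeMinh (2026).
- The paradoxes of Brunner et al. (2018) arise because weighted effects depend on the sample sizes. In our examples the hypothesis concerns the unweighted effects and holds exactly.

To our knowledge, the classification, the tail exponent and the failure in normal factorial models are new.

Section 2 fixes the notation and Section 3 contains the main theorem. Its consequences for tests are drawn in Section 4. Normal distributions are treated in Section 5 and particular layouts in Section 6. The proofs are collected in the Appendix.

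## 2 Notations and Statistical Model

Let $X_{ik}\sim F_i$, $i=1,\dots,d$, $k=1,\dots,n_i$, be independent, and put $N=\sum_i n_i$. The number $d\ge2$ is fixed, and we consider any sequence of designs with
$$N\to\infty,\qquad N/n_i\le N_0<\infty,\quad i=1,\dots,d. \tag{2.1}$$
The $F_i$ are continuous unless stated otherwise. Where ties are admitted, distribution functions are taken in the normalized version, the mean of the left- and right-continuous ones. We write $|\cdot|$ for the Euclidean norm of vectors and matrices.

Let $T\ne0$ be a symmetric projection matrix with $T\mathbf 1_d=0$, and let $c_1,\dots,c_d$ be the columns of $T/d$. They sum to zero and hence are not all equal. With $w_{ij}=\int F_i\,dF_j$ we have
$$\theta=\theta(F)=Tp=\sum_{i<j}(c_j-c_i)\left(w_{ij}-\tfrac12\right). \tag{2.2}$$
The set of all continuous $F=(F_1,\dots,F_d)$ with $\theta=0$ is denoted by $\mathcal H_0$. Further let
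$$g_i(x)=\sum_{j=1}^d(c_i-c_j)F_j(x).$$
Inserting the empirical distribution functions gives $\hat\theta=T\hat p$ and $\hat g_i$.

Let $\Sigma_i$ be the covariance matrix of $g_i(X_{i1})$, and let $\hat\Sigma_i$ be the sample covariance matrix of the $\hat g_i(X_{ik})$, with divisor $n_i-1$. Their traces are $s_i^2$ and $\hat s_i^2$. The asymptotic covariance matrix $V_N$ of $\sqrt N(\hat p-p)$ and its rank estimator from BKPP satisfy
$$TV_NT=\sum_i\frac N{n_i}\Sigma_i,\qquad T\hat V_NT=\sum_i\frac N{n_i}\hat\Sigma_i .$$
Write $v_N=\operatorname{tr}(TV_N)$ and $\hat v_N=\operatorname{tr}(T\hat V_N)$. We call $F$ *degenerate* if $v_N=0$. The ANOVA-type statistic is
$$Q_N=N|\hat\theta|^2/\hat v_N,$$
with $Q_N=\infty$ if $\hat v_N=0$. None of our results depends on this convention.

BKPP propose three tests $\hat\varphi_N$, $\tilde\varphi_N$ and $\varphi_N$. They compare $Q_N$ with
$$\hat c(\alpha),\qquad \chi^2_{\hat f,1-\alpha}/\hat f,\qquad F_{1-\alpha}(\hat f,\hat f_1),$$
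respectively. Here $\hat c(\alpha)$ is the $(1-\alpha)$-quantile of a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $T\hat V_N/\hat v_N$. When $\hat v_N>0$, the estimated degrees of freedom satisfy $1\le\hat f\le d$ and $\hat f_1\ge\min_i(n_i-1)$. Hence, for large $N$,
$$\text{all three critical values are at most }\chi^2_{d,1-\alpha}+1. \tag{2.3}$$

The *size* of a test $\phi_N$ is $\sup_{F\in\mathcal H_0}E_F\phi_N$. The worst-case tail of the statistic is described by
$$\underline S(x)=\liminf_{N\to\infty}\sup_{F\in\mathcal H_0}P_F(x<Q_N<\infty),\qquad
\overline S(x)=\limsup_{N\to\infty}\sup_{F\in\mathcal H_0}P_F(Q_N>x).$$

## 3 Asymptotic Results

We first describe distributions such as those in Table 1. A *word* is a sequence $\omega=(\omega_1,\dots,\omega_L)$ of letters from $\{1,\dots,d\}$ in which every letter occurs. Let $\mathcal M$ be the set of $m\in\mathbb R^L$ with $\sum_{l:\omega_l=i}m_l=1$ for all $i$. Let $\mathcal E$ be the linear space in which these sums are zero. A vector $m\in\mathcal M$ with positive entries defines a *block law*, in which group $\omega_l$ spreads the mass $m_l$ uniformly over $(l-1,l)$.

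For $m\in\mathbb R^L$ put
$$q(m)=\frac12\sum_{k<l}(c_{\omega_l}-c_{\omega_k})m_km_l,\qquad h_l(m)=\sum_{k<l}(c_{\omega_l}-c_{\omega_k})m_k .$$
Let $A_\omega m$ list the differences $h_l(m)-h_k(m)$ over all $k<l$ with $\omega_k=\omega_l$. A block law has $\theta=q(m)$, and $g_{\omega_l}=h_l(m)$ on block $l$. It is therefore degenerate if and only if $A_\omega m=0$.

**Definition 3.1.** A word is *critical* if some $m\in\mathcal M$ with positive entries satisfies $q(m)=0$ and $A_\omega m=0$. Its *rank* is the rank of the linear map $A_\omega$ on $\mathcal E$. The *index* $\kappa=\kappa(T)$ is the least rank of a critical word of length at most $d^3$. If there is no such word, $\kappa=\infty$.

The next result determines the index for the usual factorial hypotheses.

**Proposition 3.2 (Properties of the Index).**

(a) $\kappa<\infty$ if and only if $\mathcal H_0$ contains a degenerate $F$.

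(b) $\kappa=0$ if and only if $T\pi=0$ for some permutation $\pi$ of the vector $(1,\dots,d)'$.

(c) $\kappa\ne1$.

(d) If the diagonal of $T$ is constant, then $\kappa\in\{0,\infty\}$.

**Theorem 3.3 (Worst-Case Null Tail).** Assume (2.1).

(a) If $\kappa=\infty$, then $\overline S(x)\le P(\chi_d^2>x)$ for all $x>0$.

(b) If $2\le\kappa<\infty$, there is a constant $K>0$, and for each $\varepsilon>0$ a constant $K_\varepsilon$, such that
$$K^{-1}x^{-\kappa/2}\le\underline S(x)\le\overline S(x)\le K_\varepsilon\,x^{-\kappa/2+\varepsilon},\qquad x\ge1 .$$

(c) If $\kappa=0$, then $\underline S(x)=1$ for all $x>0$.

The mechanism is as follows. Near a degenerate law, a small overlap of two groups produces an effect of order $1/N$ or less, which can be estimated with small relative error. A mass of the same order cancels this effect in the population but may be missing from the sample. The statistic then stays bounded only because $N\hat v_N$ picks up the fluctuations of $\kappa$ asymptotically normal variables. These are all of order $x^{-1/2}$ with probability of order $x^{-\kappa/2}$.

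## 4 Test Statistics and Their Size

The first consequence settles whether Theorem 4.2(a) of BKPP can be made uniform.

**Theorem 4.1 (Size of the Tests).** Assume (2.1) and let $0<\alpha<1$.

(a) If $\kappa=\infty$, then $\sup_{F\in\mathcal H_0}|E_F\hat\varphi_N-\alpha|\to0$.

(b) If $2\le\kappa<\infty$, the lower limit of the size of each of the three tests is at least $K^{-1}(\chi^2_{d,1-\alpha}+1)^{-\kappa/2}$. This exceeds $\alpha$ for all sufficiently small $\alpha$.

(c) If $\kappa=0$, the size of each of the three tests tends to one.

One might hope to avoid (c) with a better variance estimator or with resampling. A studentized procedure is expected to detect alternatives for which the standardized effect
$$\Delta_N(F)=|\theta|^2\big/E_F|\hat\theta-\theta|^2$$
tends to infinity. The permutation criterion decides whether any test can do so while keeping its level.

**Theorem 4.2 (Lower Bound for All Tests).** Assume (2.1).

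(a) Let $\kappa=0$ and let $a_N\to0$ be positive. There are continuous alternatives $F^{(N)}$ with $\Delta_N\to\infty$ and
$$\frac{|\theta|}{\sqrt{v_N/N}+a_N/N}\to\infty \tag{4.1}$$
such that every sequence of tests $\phi_N$, randomized or not, satisfies
$$E_{F^{(N)}}\phi_N\le\sup_{F\in\mathcal H_0}E_F\phi_N+o(1).$$

(b) Let $\kappa>0$ and $0<\alpha<1$. For a suitable constant $x_\alpha$, the test $\mathbb I\{Q_N>x_\alpha\}$ has asymptotic size at most $\alpha$. Its power tends to one along all continuous alternatives with $\Delta_N\to\infty$.

Thus, for $\kappa=0$, a term of order $1/N$ must be added to the standard error. Any slightly larger term suffices, for every hypothesis and also with ties.

**Theorem 4.3 (A Corrected Test).** Assume (2.1) and allow arbitrary distributions. Let $a_N\to\infty$ with $a_N^2/N\to0$, and put
$$\psi_N=\mathbb I\left\{N|\hat\theta|^2>\hat c(\alpha)\hat v_N+a_N^2/N\right\},$$
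where $\hat c(\alpha)\hat v_N=0$ if $\hat v_N=0$. Then $\sup_{F:\theta(F)=0}E_F\psi_N\to\alpha$, and the power tends to one along all sequences satisfying (4.1). At each fixed non-degenerate $F$ we have $P_F(\psi_N\ne\hat\varphi_N)\to0$.

## 5 Normal Distributions

The proof of Theorem 3.3(c) uses distributions with gaps. The failure also occurs in the normal model, where either unequal variances or unequal sample sizes can produce it.

Let $\kappa=0$ and number the groups so that $T(1,\dots,d)'=0$. For variances $\sigma_1^2,\dots,\sigma_d^2>0$ define
$$\gamma_k=1+\frac{\min(\sigma_k^2,\sigma_{k+1}^2)}{\max(\sigma_k^2,\sigma_{k+1}^2)},\quad k<d,\qquad
u_\gamma=\sum_{k:\gamma_k>\gamma}k(d-k)(c_k-c_{k+1}).$$

**Theorem 5.1 (Failure under Normality).** Let $\kappa=0$ and $F_i=N(\mu_i,\sigma_i^2)$.

(a) Suppose that $u_\gamma\ne0$ for some $\gamma\notin\{\gamma_1,\dots,\gamma_{d-1}\}$. This holds whenever the $\gamma_k$ are distinct, and hence for almost all variance vectors. Then for every sequence of designs satisfying (2.1) there are means $\mu_i=O(\sqrt{\log N})$ with $Tp=0$ such that $P(x<Q_N<\infty)\to1$ for all $x$.

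(b) Let all variances be equal. For all $x,\beta>0$ there are positive integers $R_1,\dots,R_d$ with the following property. If $n_i=R_in$, there are means, depending on $n$, with $Tp=0$ and
$$\liminf_{n\to\infty}P(x<Q_N<\infty)\ge1-\beta .$$

In (a) the design may be balanced and the variances may be arbitrarily close to each other. The numbers $\gamma_k$ are thresholds. A probability $P(X_{k1}>X_{k+1,1})$ of order $N^{-\gamma}$ is estimated with vanishing relative error if $\gamma<\gamma_k$, and is essentially missed if $\gamma>\gamma_k$. This resembles the threshold in the law of large numbers for sums of random exponentials (Ben Arous et al., 2005), and we use the truncation method familiar from that setting.

## 6 Specific Designs

Let $J_a$ be the $a\times a$ matrix of ones and $P_a=I_a-J_a/a$. Hypothesis matrices built from Kronecker products of $P_a$, $J_a/a$ and $I_a$ have constant diagonal. By Proposition 3.2 and Theorem 4.1, the size of $\hat\varphi_N$ then tends either to $\alpha$ or to one.

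**Corollary 6.1 (Factorial Hypotheses).** Assume (2.1) and $a,b\ge2$. The limit of the size of $\hat\varphi_N$ over continuous distributions is given in Table 2.

**Table 2.** Asymptotic size of $\hat\varphi_N$.

| Hypothesis | Matrix $T$ | Limit of the size |
|---|---|---|
| One-way layout | $P_a$ | $\alpha$ |
| Nested factor $B(A)$ | $I_a\otimes P_b$ | $\alpha$ |
| Main effect $A$ | $P_a\otimes J_b/b$ | $\alpha$ if $a$ is even and $b$ is odd; otherwise $1$ |
| Both main effects | $P_a\otimes J_b/b+J_a/a\otimes P_b$ | $\alpha$ if $a+b$ is odd or $a=b=2$; otherwise $1$ |
| Any interaction in a crossed layout | e.g. $P_a\otimes P_b$ | $1$ |

In a $2\times3$ layout, for instance, the test for the two-level factor is uniformly valid, while the test for the three-level factor has asymptotic size one.

For the $2\times2$ interaction, Theorem 5.1(a) applies to the variances $(1,2,4,5)$, which BKPP use in their one-way simulations. Indeed, $(\gamma_1,\gamma_2,\gamma_3)=(1.5,\,1.5,\,1.8)$ and $u_{1.6}=3(c_3-c_4)\ne0$.

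For normal distributions with equal variances, the contrast $p_{11}-p_{12}-p_{21}+p_{22}$ is strictly increasing in $\mu_{22}$ by (2.2), and it vanishes when the means are additive. The hypothesis then coincides with the classical one. Part (b) thus produces type-I errors arbitrarily close to one in a model where the ordinary $F$-test is exact.

The intermediate case of Theorem 3.3 also occurs for a familiar contrast.

**Corollary 6.2 (Linear Trend).** For the hypothesis $\sum_i\left(i-\frac{d+1}2\right)p_i=0$ we have $\kappa=0$ if $d\ge4$ and $d\not\equiv2\pmod4$. We have $\kappa=2$ for $d=10,14,18,\dots$, so that the worst-case tail is $x^{-1+o(1)}$.

The proof exhibits a fixed continuous null law for which $\operatorname{tr}(TV_N)=0$ although $T\hat p$ is not constant. The variance assumption of BKPP is therefore stronger than the non-constancy by which they describe it.

## 7 Discussion

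The limit theorems of BKPP concern fixed distributions and are not contradicted by our examples, which change with the sample size. The results show how far those theorems can be strengthened. For continuous data, $\hat\varphi_N$ has the nominal asymptotic size at every level exactly when $\kappa=\infty$. Some fixed critical value is valid at every given level exactly when $\kappa>0$. For $\kappa=0$, every valid procedure misses some effects that are arbitrarily many standard errors away from zero.

The lower bounds remain true when ties are admitted, since this enlarges the hypothesis. Among the positive results, only Theorem 4.3 is claimed for tied data. We have not removed the $\varepsilon$ from Theorem 3.3(b), and we have not determined the index of the linear trend for $d=6$. The choice of $a_N$ for small samples also remains open.

## 8 Appendix

The letter $K$ denotes positive constants that may change from line to line and do not depend on $N$. We write $\|\cdot\|_\nu$ for the $L_\nu$-norm and put
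$$M_N=1+Nv_N,\qquad \bar g_i=g_i-\int g_i\,dF_i .$$

### Moment bounds

The Hoeffding decomposition of (2.2) reads
$$\hat\theta-\theta=\sum_i\frac1{n_i}\sum_k\bar g_i(X_{ik})+\sum_{i<j}\frac{c_j-c_i}{n_in_j}\sum_{k,l}\zeta_{ij}(X_{ik},X_{jl}), \tag{8.1}$$
where $|\zeta_{ij}|\le2$ and $\zeta_{ij}$ is centred in each argument. By orthogonality,
$$E|\hat\theta-\theta|^2=\sum_i\frac{s_i^2}{n_i}+\sum_{i<j}\frac{|c_i-c_j|^2E\zeta_{ij}^2}{n_in_j}. \tag{8.2}$$

**Lemma 8.1.** Assume (2.1) and allow ties. For each even $\nu\ge2$ there is a constant $K_\nu$, independent of $F$, such that
$$\|N(\hat\theta-\theta)\|_\nu+\|NT(\hat V_N-V_N)T\|_\nu\le K_\nu\sqrt{M_N}. \tag{8.3}$$
Along every sequence of null distributions with $M_N\to\infty$, we have $E\hat\varphi_N\to\alpha$ and $\limsup P(Q_N>x)\le P(\chi^2_d>x)$.

*Proof.* Expand the $\nu$-th power of $\sum_{k,l}\zeta_{ij}(X_{ik},X_{jl})$. A term has mean zero unless each observation in it occurs at least twice. At most $K(n_in_j)^{\nu/2}$ terms remain, so the second part of (8.1) has $L_\nu$-norm $O(1/N)$.

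After multiplication by $N$, the first part is a sum of bounded independent centred vectors with total variance $Nv_N$. Rosenthal's inequality bounds the $L_\nu$-norm of such a sum by $K(1+\text{total variance})^{1/2}$. This gives the first bound in (8.3).

For the second bound, fix $i$ and put $Y_k=\bar g_i(X_{ik})$. Write
$$\hat g_i(X_{ik})-\int\hat g_i\,d\hat F_i=Y_k+e_k .$$
Then $|e_k|\le|\bar Y|+K\max_j\|\hat F_j-F_j\|_\infty$. By the inequalities of Hoeffding and Dvoretzky–Kiefer–Wolfowitz, all moments of $W=(\sum_k|e_k|^2)^{1/2}$ are bounded. Moreover,
$$\Big|(n_i-1)\hat\Sigma_i-\sum_kY_kY_k'\Big|\le2W\Big(\sum_k|Y_k|^2\Big)^{1/2}+W^2 .$$
The $Y_k$ are bounded and $n_is_i^2\le M_N$. Rosenthal's inequality therefore gives $\|\sum_kY_kY_k'-n_i\Sigma_i\|_\nu\le K\sqrt{M_N}$, and hence $\|\sum_k|Y_k|^2\|_\nu\le KM_N$. By Hölder's inequality, $\|(n_i-1)(\hat\Sigma_i-\Sigma_i)\|_\nu\le K\sqrt{M_N}$. Together with (2.1), this proves (8.3).

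Now let $\theta=0$ and $M_N\to\infty$. Pass to a subsequence on which $TV_NT/v_N$ converges to a matrix $\Sigma$ of trace one. By (8.1) and Lindeberg's theorem, $\sqrt{N/v_N}\,\hat\theta$ converges in law to $N(0,\Sigma)$. By (8.3), $T\hat V_NT/v_N\to\Sigma$ in probability. Hence $Q_N$ converges to the sum of $\chi_1^2$ variables weighted by the eigenvalues of $\Sigma$, and $\hat c(\alpha)$ converges to its quantile. This limit law is continuous and stochastically at most $\chi^2_d$. $\square$

### A compact parameter space

Replacing $X_{ik}$ by $G(X_{ik})$ leaves the ranks unchanged almost surely. The new distribution functions $F_i^*$ satisfy $F_i^*\circ G=F_i$, so $\theta$ and the $\Sigma_i$ are unchanged as well. We may thus assume that $F$ belongs to
$$\mathcal K=\Big\{F:\ \sum_iF_i(t)=d\,t\ \text{ for }0\le t\le1\Big\}.$$
The components of such an $F$ are Lipschitz with constant $d$. Hence $\mathcal K$ is compact under uniform convergence, and $\theta$ and the $s_i^2$ are continuous on it.

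### Proof of Proposition 3.2

(a) The block law of a critical word is a degenerate element of $\mathcal H_0$.

Conversely, let $F\in\mathcal K\cap\mathcal H_0$ be degenerate and put $H=\sum_jc_jF_j$. The continuous function $g_i(t)=d\,c_it-H(t)$ is constant on the support of $F_i$. There $H$ agrees with an affine function $\ell_i$ of slope $d\,c_i$.

Remove from $(0,1)$ the points at which two distinct functions among the $\ell_i$ agree. At most $\binom d2+1$ open intervals remain. On each of them, the sets $\{H=\ell\}$ belonging to the distinct affine functions are relatively closed and disjoint. They cover the interval because the supports cover $[0,1]$. By connectedness, only one of them is non-empty. Thus all groups with positive mass in the same interval have the same $c_i$.

List the intervals from left to right, and within each interval list the groups having positive mass there. This gives a word of length at most $d^3$ and a positive mass vector $m$. Pairs with $c_i=c_j$ contribute neither to (2.2) nor to $g_i$. Therefore $\theta=q(m)$, and $g_{\omega_l}=h_l(m)$ on the interval belonging to position $l$. The word is critical.

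For the remaining parts, note that
$$\frac{\partial q}{\partial m_l}=h_l(m)-\frac12\sum_k(c_{\omega_l}-c_{\omega_k})m_k,$$
and that the last sum depends on $l$ only through $\omega_l$. Consequently,
$$q(m+z)=q(m)+\sum_lz_lh_l(m)+q(z),\qquad m\in\mathbb R^L,\ z\in\mathcal E .$$
The middle term vanishes for all $z\in\mathcal E$ if and only if $A_\omega m=0$. In particular, $B(z,z')=\sum_lz_lh_l(z')$ is a symmetric bilinear map on $\mathcal E$ with kernel $\mathcal E\cap\ker A_\omega$, and $q(z)=B(z,z)/2$. For a critical word with mass vector $m$ we obtain
$$|q(m+z)|=|q(z)|\le K|A_\omega z|^2,\qquad z\in\mathcal E. \tag{8.4}$$

(b) Completely separated groups in the positions $\pi_1,\dots,\pi_d$ have $p_i=(\pi_i-\frac12)/d$. If $T\pi=0$, they give a critical word of length $d$ and rank zero.

Conversely, for a critical word of rank zero, (8.4) shows that $q$ vanishes on $\mathcal M$. Evaluate $q$ at a zero-one vector that selects one block for each letter. This gives $T\pi=0$, where $\pi$ records the order of the selected blocks.

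(c) The space $\mathcal E$ is the direct sum of the spaces $\mathcal E_i$ supported on the positions of letter $i$, and $B$ vanishes on each $\mathcal E_i\times\mathcal E_i$. If the rank is positive, there are $z\in\mathcal E_i$ and $z'\in\mathcal E_j$ with $B(z,z')\ne0$. Since $B(z,z)=B(z',z')=0$, no non-trivial combination of $z$ and $z'$ lies in the kernel. The rank is thus at least two.

(d) All $|c_i|^2=T_{ii}/d^2$ are equal. In a critical word with $\omega_k=\omega_l=i$ and $k<l$, we have $\sum_{k<r<l}(c_i-c_{\omega_r})m_r=0$. Taking the scalar product with $c_i$ gives
$$\sum_{k<r<l}|c_i-c_{\omega_r}|^2m_r=0 .$$
Hence all coefficients of $A_\omega$ vanish, and the rank is zero. $\square$

### Small values of the variance estimator

**Lemma 8.2.** Let $2\le\kappa<\infty$. There is a constant $K$, depending only on $T$, such that for every sequence in $\mathcal H_0$ with bounded $M_N$ and every $\eta>0$,
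$$\limsup_{N\to\infty}P(N\hat v_N\le\eta^2)\le K\eta^\kappa .$$

*Proof.* For $F\in\mathcal K$ and $t\in[0,1]$, write $I_t=\mathbb I_{(-\infty,t]}$ and define
$$\Gamma_{it}=\int g_i\,(I_t-F_i(t))\,dF_i,\qquad\hat\Gamma_{it}=\int\hat g_i\,(I_t-\hat F_i(t))\,d\hat F_i .$$
By the Cauchy–Schwarz inequality, $|\hat\Gamma_{it}|^2\le\hat s_i^2\le\hat v_N$. Further let
$$U_{it}=\int(\hat g_i-g_i)(I_t-F_i(t))\,dF_i=\sum_j(c_i-c_j)\int f_{it}\,d(\hat F_j-F_j),$$
where $f_{it}(y)=F_i(t)F_i(y)-F_i(\min(t,y))$. For a selection $J$ of $\kappa$ real coordinates of the vectors $U_{it}$, let $\Omega_J(F)$ be their covariance matrix when all sample sizes equal one. This matrix is continuous in $F\in\mathcal K$.

*Step 1: a non-singular selection exists at each degenerate null law.* Let $F\in\mathcal K\cap\mathcal H_0$ be degenerate. Take the intervals, the word and the masses $m$ from the proof of Proposition 3.2(a), and let $t$ run through the right endpoints of the intervals. Let $\hat m$ be the vector of observed relative frequencies.

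On the interval of position $l$ we have $\hat g_{\omega_l}-g_{\omega_l}=h_l(\hat m-m)$. Thus $(U_{it})_{i,t}=\Lambda(\hat m-m)$ for a linear map $\Lambda$ on $\mathcal E$. The components of $\Lambda z$ belonging to group $i$ are the partial sums of
$$m_l\Big(h_l(z)-\sum_{k:\omega_k=i}m_kh_k(z)\Big)$$
over the positions $l$ of letter $i$. They all vanish exactly when $h_l(z)$ is the same at these positions. Hence $\ker\Lambda=\mathcal E\cap\ker A_\omega$, and $\Lambda$ has rank at least $\kappa$.

The covariance matrix of $\hat m$ is non-singular on $\mathcal E$. Selecting $\kappa$ linearly independent rows of $\Lambda$ therefore gives $\det\Omega_J(F)>0$.

The degenerate null laws form a compact subset of $\mathcal K$. A finite covering yields $\delta_0>0$ such that each of them admits a selection with $\det\Omega_J(F)\ge\delta_0$.

*Step 2: linearization along the sequence.* Pass to a subsequence attaining the upper limit, on which the distributions converge in $\mathcal K$ to some $F^\infty$ and the ratios $N/n_j\ge1$ converge. Since $M_N$ is bounded, $s_i\to0$, and $F^\infty$ is a degenerate null law. Choose $J$ for $F^\infty$ as in Step 1. We have
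$$\begin{aligned}\hat\Gamma_{it}-\Gamma_{it}-U_{it}={}&\int\bar g_iI_t\,d(\hat F_i-F_i)-\hat F_i(t)\int\bar g_i\,d\hat F_i\\&+\int(\hat g_i-g_i)(I_t-F_i(t))\,d(\hat F_i-F_i)\\&-(\hat F_i(t)-F_i(t))\int(\hat g_i-g_i)\,d\hat F_i .\end{aligned}$$
The first line on the right is $O_P(s_i/\sqrt N)$. The function $\hat g_i-g_i$ is independent of sample $i$ and is uniformly $O_P(N^{-1/2})$. Conditioning on the other samples shows that the last two lines are $O_P(1/N)$.

By Lindeberg's theorem, the selected coordinates of $\sqrt N(\hat\Gamma-\Gamma)$ converge to a normal vector with covariance matrix at least $\Omega_J(F^\infty)$. Its density is at most $(2\pi)^{-\kappa/2}\delta_0^{-1/2}$.

On the event $N\hat v_N\le\eta^2$, these coordinates lie in a non-random cube of side $2\eta$. Its centre depends on $N$, but weak convergence to a continuous distribution function is uniform over cubes. The assertion follows. $\square$

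### Moving an alternative into the hypothesis

**Lemma 8.3.** Let $F$ be continuous with bounded supports and $0<|\theta|<1/2$. There is $F^0\in\mathcal H_0$ such that every test $\phi$ satisfies
$$E_{F^0}\phi\ge(1-2|\theta|)^NE_F\phi .$$

*Proof.* Put $\varepsilon=2|\theta|$. Let $U_-$ and $U_+$ be uniform distributions lying below and above all the supports. For $y\in[-1,1]^d$ with $\sum_iy_i=0$, let
$$F_i^0=(1-\varepsilon)F_i+\varepsilon\left(\frac{1-y_i}2U_-+\frac{1+y_i}2U_+\right).$$
The mean distribution gives mass $\varepsilon/2$ to each of $U_-$ and $U_+$. Therefore
$$p_i^0-\tfrac12=(1-\varepsilon)^2\left(p_i-\tfrac12\right)+\tfrac14\varepsilon(2-\varepsilon)y_i .$$
Take $y=-4(1-\varepsilon)^2\theta/\{\varepsilon(2-\varepsilon)\}$. Its entries sum to zero, $|y|\le1$, and $Tp^0=0$. The inequality follows from $F_i^0\ge(1-\varepsilon)F_i$ as measures. $\square$

### Proof of Theorem 3.3

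*Part (a).* By Proposition 3.2(a) and compactness, $v_N\ge\sum_is_i^2$ is bounded away from zero on $\mathcal H_0$. Lemma 8.1 thus applies to every null sequence.

*Upper bound in (b).* Write $Q_N=Y/Z$ with $Y=N^2|\hat\theta|^2$ and $Z=N\hat v_N$. Fix $0<\varepsilon<1/2$ and an even $\nu\ge\kappa/\varepsilon$. It suffices to consider $x$ with $x^\varepsilon\ge4$.

If $M_N\ge x^\varepsilon$, then $Z<M_N/2$ implies $|Z-Nv_N|\ge M_N/4$. By (8.3) and Markov's inequality,
$$P(Q_N>x)\le P(Z<M_N/2)+P(Y>xM_N/2)\le Kx^{-\varepsilon\nu/2}.$$
Along null sequences with $M_N<x^\varepsilon$, (8.3) and Lemma 8.2 give
$$P(Q_N>x)\le P(Y>x^{2\varepsilon})+P(Z\le x^{2\varepsilon-1})\le Kx^{-\varepsilon\nu/2}+Kx^{-\kappa/2+\kappa\varepsilon}+o(1).$$
Since $\varepsilon$ is arbitrary, the upper bound follows.

*Construction for the lower bounds.* Take a critical word of rank $\kappa$ with masses $m$. There is a position $l$ with $u=c_{\omega_l}-c_{\omega_{l+1}}\ne0$. Split off a mass $\delta$ from each of the blocks $l$ and $l+1$, and call the observations in these parts *marked*. Arrange the four parts in the order

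> unmarked $l$, marked $l+1$, marked $l$, unmarked $l+1$.

By (2.2), the resulting block law $F^\delta$ has $\theta=\delta^2u$.

Let $\hat m$ be the relative frequencies of the original blocks and put $z=\hat m-m\in\mathcal E$. Let $\hat\delta_1$ and $\hat\delta_2$ be the proportions of marked observations in the samples $\omega_l$ and $\omega_{l+1}$. At an unmarked observation of block $k$, the function $\hat g_{\omega_k}$ equals $h_k(\hat m)$. At the marked observations of blocks $l$ and $l+1$, the terms $\hat\delta_2u$ and $\hat\delta_1u$, respectively, are added. Since $A_\omega\hat m=A_\omega z$, (8.4) yields
$$|\hat\theta-\hat\delta_1\hat\delta_2u|=|q(\hat m)|\le K|A_\omega z|^2,\qquad
\hat v_N\le K\left\{|A_\omega z|^2+\hat\delta_1\hat\delta_2(\hat\delta_1+\hat\delta_2)\right\}. \tag{8.5}$$

Let $\delta\to0$ and $N\delta\to\infty$. Then $\hat\delta_1/\delta$ and $\hat\delta_2/\delta$ tend to one in probability. With probability tending to one, block $l$ contains marked and unmarked observations and $\hat\delta_2>0$, so that $\hat v_N>0$.

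*Part (c).* Here $A_\omega z=0$. With $\delta=N^{-2/3}$, (8.5) gives $K^{-1}N\delta\le Q_N<\infty$ with probability tending to one under $F^\delta$. Since $N|\theta|\to0$, Lemma 8.3 transfers this statement to a sequence in $\mathcal H_0$.

*Lower bound in (b).* Take $\delta=N^{-1/2}$. On the event $\sqrt N|A_\omega z|\le\eta$, (8.5) gives
$$N|\hat\theta|\ge|u|-K\eta^2+o_P(1),\qquad N\hat v_N\le K\eta^2+o_P(1).$$
Choose $\eta=\eta_0/\sqrt x$ with a sufficiently small constant $\eta_0\le1$. Then this event implies $x<Q_N<\infty$, apart from a set of vanishing probability.

Every subsequential limit of $\sqrt NA_\omega z$ is a centred normal law on the $\kappa$-dimensional space $A_\omega\mathcal E$. By (2.1), its covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$. The event therefore has limiting probability at least $K^{-1}\eta^\kappa$. Passing to $\mathcal H_0$ by Lemma 8.3 costs the factor $(1-2|u|/N)^N\to e^{-2|u|}$. $\square$

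### Proofs of Theorems 4.1–4.3

*Theorem 4.1.* Part (a) follows from Lemma 8.1, because $M_N\to\infty$ along every null sequence. Parts (b) and (c) follow from Theorem 3.3 and (2.3), using $\chi^2_{d,1-\alpha}=O(\log(1/\alpha))$ as $\alpha\to0$. $\square$

*Theorem 4.2.* (a) Use $F^\delta$ for a word of rank zero, with $\delta^2=\max(\sqrt{a_N},N^{-1/3})/N$. Then $\hat\theta=\hat\delta_1\hat\delta_2u$ with independent binomial proportions, so $\Delta_N\ge K^{-1}N\delta\to\infty$. Also $N|\theta|/a_N\to\infty$. Together with (8.2), this gives (4.1). Finally $N|\theta|\to0$, and Lemma 8.3 gives the bound on the power.

(b) By Theorem 3.3 we can choose $x_\alpha$ with $\overline S(x_\alpha)\le\alpha$. By (8.3), the power tends to one whenever $N^2|\theta|^2/M_N\to\infty$.

Let $\rho=\min_\pi|T\pi|/d$, which is positive by Proposition 3.2(b). If $|\theta|^2>\rho^2/2$, then $N^2|\theta|^2/M_N\ge K^{-1}N$. Now let $|\theta|^2\le\rho^2/2$. With one observation per group we have $|\hat\theta|\ge\rho$ almost surely, so the variance (8.2) for $n_i\equiv1$ is at least $\rho^2/2$. For general sample sizes, (8.2) then gives
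$$N^2E|\hat\theta-\theta|^2\ge\max(Nv_N,\rho^2/2)\ge K^{-1}M_N .$$
Hence $N^2|\theta|^2/M_N\ge K^{-1}\Delta_N$. $\square$

*Theorem 4.3.* Every null sequence has a subsequence on which $M_N$ is bounded or tends to infinity. In the first case $N\hat\theta=O_P(1)$ by (8.3), so $E\psi_N\to0$. In the second case $\limsup E\psi_N\le\alpha$ by Lemma 8.1.

Under (4.1) we have $N|\theta|/(\sqrt{M_N}+a_N)\to\infty$, and consistency follows from (8.3) and (2.3). In particular, $\psi_N$ and $\hat\varphi_N$ both reject with probability tending to one at a fixed non-degenerate alternative.

At a fixed non-degenerate null law, the additional term $a_N^2/N$ tends to zero and $Q_N$ has a continuous limit law. The two tests therefore agree with probability tending to one. Taking identical continuous $F_i$ shows that the supremum tends to $\alpha$. $\square$

### Proof of Theorem 5.1

For $i<j$, call a pair of observations with $X_{ik}>X_{jl}$ an *inversion*. Let $e_{ij}$ be its probability and $I_{ij}$ the number of inversions between the two samples. Let $r_{ik}^{(j)}$ count the observations of sample $j$ that form an inversion with $X_{ik}$, and put
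$$D_{ij}=\sum_k\big(r_{ik}^{(j)}\big)^2+\sum_l\big(r_{jl}^{(i)}\big)^2\le2I_{ij}^2 .$$
The assumption $T(1,\dots,d)'=0$ is equivalent to $\sum_{i<j}(c_i-c_j)=0$. Hence
$$\theta=\sum_{i<j}(c_i-c_j)e_{ij},\qquad\hat\theta=\sum_{i<j}(c_i-c_j)\frac{I_{ij}}{n_in_j}. \tag{8.6}$$
Moreover,
$$\hat g_i(X_{ik})-\sum_{j<i}(c_i-c_j)=\sum_{j\ne i}\operatorname{sign}(j-i)(c_i-c_j)\frac{r_{ik}^{(j)}}{n_j}, \tag{8.7}$$
and consequently $\hat v_N\le KN^{-3}\sum_{i<j}D_{ij}$.

*Step 1: means that satisfy the hypothesis exactly.* We use a convexity argument of the kind common in paired comparison models (cf. Joe, 1988). For $0<\varepsilon<1/2$ consider
$$\Psi(\mu)=\sum_{i<j}\left\{E(X_{i1}-X_{j1})^++\varepsilon(\mu_j-\mu_i)\right\}.$$
This function is smooth and invariant under a common shift. By Jensen's inequality it is at least $\varepsilon\sum_{i<j}|\mu_i-\mu_j|$. It therefore has a minimizer with $\mu_1=0$. The gradient vanishes there, which means that
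$$\sum_{i<j}(e_{ij}-\varepsilon)(y_i-y_j)=0\qquad\text{for all }y_1,\dots,y_d .$$
The choice $y_i=c_i$ gives $\theta=0$. The choice $y_i=\mathbb I\{i\le k\}$ gives
$$\sum_{i\le k<j}e_{ij}=k(d-k)\varepsilon. \tag{8.8}$$

Let $\varepsilon\to0$ and write $\bar\Phi=1-\Phi$. We have $e_{ij}=\bar\Phi(z_{ij})$ with $z_{ij}=(\mu_j-\mu_i)/(\sigma_i^2+\sigma_j^2)^{1/2}$. By (8.8), $z_{k,k+1}\ge(1-o(1))\sqrt{2\log(1/\varepsilon)}$. For $j\ge i+2$, adding the first and last gaps between $\mu_i$ and $\mu_j$ gives
$$\mu_j-\mu_i\ge(1-o(1))(\sigma_i+\sigma_j)\sqrt{2\log(1/\varepsilon)} .$$
Since $\sigma_i+\sigma_j>(\sigma_i^2+\sigma_j^2)^{1/2}$, this and (8.8) imply
$$e_{ij}=o(\varepsilon)\ \ (j\ge i+2),\qquad e_{k,k+1}\sim k(d-k)\varepsilon,\qquad z_{k,k+1}^2\sim2\log(1/\varepsilon). \tag{8.9}$$

*Step 2: proof of (a).* If the $\gamma_k$ are distinct, $u_\gamma$ changes by one term at a time as $\gamma$ decreases. At least one term is non-zero, so some $u_\gamma$ is non-zero. The sum of all terms equals $\sum_{i<j}(c_i-c_j)=0$. Hence $u_\gamma\ne0$ forces $1<\gamma<2$.

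Take $\varepsilon=N^{-\gamma}$. By (8.9), the means are $O(\sqrt{\log N})$. We claim that
$$\frac{I_{ij}}{n_in_j\varepsilon}\to\begin{cases}i(d-i),&j=i+1\text{ and }\gamma_i>\gamma,\\0,&\text{otherwise},\end{cases}\qquad\frac{D_{ij}}{N^4\varepsilon^2}\to0 \tag{8.10}$$
in probability. For $j\ge i+2$ this follows from (8.9) and Markov's inequality.

Let $j=i+1$ and $z=z_{ij}$. Write a pair of observations as $\mu_i+\sigma_i\xi_1$ and $\mu_j-\sigma_j\xi_2$, with independent standard normal $\xi_1,\xi_2$. Put $(\rho_1,\rho_2)=(\sigma_i,\sigma_j)/(\sigma_i^2+\sigma_j^2)^{1/2}$, so that $\max(\rho_1^2,\rho_2^2)=1/\gamma_i$. An inversion is the event $\rho_1\xi_1+\rho_2\xi_2>z$. Call it *central* if in addition
$$|\xi_s-\rho_sz|\le\sqrt z,\qquad s=1,2.$$

Given an inversion, $\rho_1\xi_1+\rho_2\xi_2-z$ tends to zero in probability, while $\rho_2\xi_1-\rho_1\xi_2$ is standard normal. An inversion is therefore central with conditional probability tending to one. It follows that there are $o_P(N^2\varepsilon)$ non-central inversions. Their squared counts per observation sum to $o_P(N^4\varepsilon^2)$, so they can be disregarded in both parts of (8.10).

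We have $\bar\Phi(\rho_sz-\sqrt z)=N^{-\gamma\rho_s^2+o(1)}$. If $\gamma>\gamma_i$, then $\gamma\rho_s^2>1$ for some $s$. With probability tending to one, no observation of that sample is far enough out to take part in a central inversion. This gives (8.10).

If $\gamma<\gamma_i$, consider the ordered pairs of central inversions, equal or not, that share an observation. Their expected number is at most
$$KN^2\varepsilon+KN^3\varepsilon\sum_{s=1}^2N^{-\gamma\rho_s^2+o(1)}
=KN^4\varepsilon^2\Big(N^{\gamma-2}+\sum_{s=1}^2N^{\gamma\rho_s^2-1+o(1)}\Big)=o(N^4\varepsilon^2),$$
where we used $\rho_1^2+\rho_2^2=1$. This expectation bounds the variance of the number of central inversions. Up to a factor 2, it also bounds the mean of the sum of their squared counts. The inequalities of Chebyshev and Markov complete the proof of (8.10).

By (8.6), (8.7) and (8.10),
$$\hat\theta=\varepsilon(u_\gamma+o_P(1)),\qquad \hat v_N=o_P(N\varepsilon^2).$$
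Hence $Q_N\to\infty$ in probability.

It remains to exclude $\hat v_N=0$. There are $O_P(N^{2-\gamma})=o_P(N)$ inversions. Thus, with probability tending to one, every sample contains an observation involved in none. On this event, $\hat v_N=0$ would force (8.7) to vanish for all $i$ and $k$. Averaging over $k$ and summing over $i$ would then give $2\hat\theta=0$. This has vanishing probability because $u_\gamma\ne0$.

*Step 3: proof of (b).* We may take $\sigma_i=1$. Choose $k$ with $c_k\ne c_{k+1}$. Put $R_k=R_{k+1}=R$ and $R_i=1$ otherwise, where $R$ is a large integer. Define $b_n$ by $n\bar\Phi(b_n)=1$, and use Step 1 with $\varepsilon=R^{-3/2}\bar\Phi(\sqrt2\,b_n)$.

Recall that $\bar\Phi(z+y/z)/\bar\Phi(z)\to e^{-y}$ as $z\to\infty$. Hence (8.9) gives
$$\mu_{j+1}-\mu_j=2b_n+\frac{y_j+o(1)}{b_n},\qquad e^{-y_j}=j(d-j)R^{-3/2}.$$
Write the $r$-th largest observation of sample $j$ as $\mu_j+b_n+W_r/b_n$, and the $s$-th smallest of sample $j+1$ as $\mu_{j+1}-b_n-W_s'/b_n$. By the same tail relation and the limit law of extreme uniform order statistics, finitely many of the $W_r$ and $W_s'$ converge jointly to $\log(R_j/\tau_r)$ and $\log(R_{j+1}/\tau_s')$. Here $(\tau_r)$ and $(\tau_s')$ are the arrival times of independent unit Poisson processes.

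The set of inverted index pairs $(r,s)$ is closed under decreasing either index. It therefore converges in law to the almost surely finite set
$$\{(r,s):\tau_r\tau_s'<t_j\},\qquad t_j=R_jR_{j+1}\,j(d-j)R^{-3/2}.$$
For $j\ne k$ we have $t_j\le d^2R^{-1/2}$, so this set is empty with probability tending to one as $R\to\infty$. Non-adjacent samples have no inversions with probability tending to one as $n\to\infty$, since their means differ by at least $(4-o(1))b_n$.

Suppose that only the samples $k$ and $k+1$ have inversions, and that their number $I$ satisfies $0<I<Rn$. With $D=D_{k,k+1}$, equations (8.6) and (8.7) give
$$\left(1-\frac1{Rn}\right)\frac{I^2}{D}\le Q_N<\infty .$$
Almost surely there is a finite $C$ with $r/C\le\tau_r,\tau_r'\le Cr$ for all $r$. The limit set with parameter $t$ thus satisfies
$$I\ge\#\{(r,s):rs<t/C^2\}\sim C^{-2}t\log t,\qquad D\le2C^4t^2\sum_{r\ge1}r^{-2}.$$
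Hence $I^2/D\to\infty$ almost surely as $t\to\infty$. Since $t_k\ge\sqrt R$, the assertion holds for all sufficiently large $R$. $\square$

### Proofs of Corollaries 6.1 and 6.2

*Corollary 6.1.* We must decide whether the numbers $1,\dots,d$ can be placed in the cells so that the hypothesis holds.

The first two hypotheses require equal entries, which is impossible. The lexicographic numbering, for instance $\pi_{ij}=b(i-1)+j$, is additive in the factors and so has no interaction of any order.

The main effect $A$ vanishes if all row sums equal $b(ab+1)/2$. For even $a$ and odd $b$ this is not an integer. In the other cases put $\pi_{ij}=(j-1)a+1+\lambda_j(i-1)$, where each $\lambda_j$ permutes $\{0,\dots,a-1\}$. We need $\sum_j\lambda_j$ to be constant. The two permutations $r$ and $a-1-r$ have constant sum, which settles even $b$. If $a=2h+1$, the three permutations
$$r,\qquad(r+h)\bmod a,\qquad3h-r-\{(r+h)\bmod a\}$$
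also have constant sum. The third runs through the even values for $r\le h$ and the odd values for $r>h$. Combining one such triple with pairs settles odd $a$ and odd $b\ge3$.

Both main effects vanish exactly for a magic rectangle. For $a,b\ge2$, one exists if and only if $a\equiv b\pmod2$ and $(a,b)\ne(2,2)$. This is Harmuth's theorem; see Hagedorn (1999). $\square$

*Corollary 6.2.* An ordering $\omega$ of the $d$ groups satisfies the hypothesis if and only if $\sum_l l\,\omega_l=d(d+1)^2/4$. For $d\equiv2\pmod4$ the right side is not an integer, so $\kappa\ne0$.

A word on $d$ letters can be extended to $d+4$ letters. Add 2 to each letter, put $(2,d+4)$ in front and append $(1,d+3)$. The centred labels and centred expected ranks of the old groups are unchanged. With $x=(d+1)/2$ and $y=(d+3)/2$, the new groups have centred positions $(-y,-x,x,y)$ and centred labels $(-x,y,-y,x)$. They contribute zero to the trend. Thus the extension preserves the hypothesis. It also preserves the equations $A_\omega m=0$, which involve only differences of old labels.

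Starting from
$$(2,4,1,3),\qquad(2,5,3,1,4),\qquad(1,4,6,7,5,3,2),$$
we obtain $\kappa=0$ for all $d\ge4$ with $d\not\equiv2\pmod4$.

For $d=10$ take the word
$$(9,\,2,\,6,\,7,\,4,\,6,\,3,\,4,\,8,\,5,\,1,\,10),$$
with mass $1/2$ on each block of the letters 4 and 6. The equations $A_\omega m=0$ read
$$(6-7)+\tfrac12(6-4)=0,\qquad\tfrac12(4-6)+(4-3)=0,$$
and both hold. Drawing one observation per group gives four equally likely orderings, for which $\sum_l l\,\omega_l$ equals $302$, $303$, $303$ and $302$. Their mean is $302.5=10\cdot11^2/4$, so $\theta=0$.

The word is therefore critical, and $\dim\mathcal E=2$. The same holds for its extensions. Since $\kappa\notin\{0,1\}$, we obtain $\kappa=2$. Finally, with positive probability each sample falls into a single block, and then $\hat\theta\ne0=E\hat\theta$. Thus $\hat\theta$ is not constant under this degenerate law. $\square$
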